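# PACT: OPTIMALLY ETHICAL CLINICAL TRIALS WITH TWO MORE PATIENTS THAN A STATIC TRIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit-based clinical trial gives the better therapy to more patients, but usually pays with a larger enrolment, lower power, or sensitivity to time trends. We determine how few patients need receive the inferior therapy when none of these is conceded. For a two-arm binary-response trial of $N$ patients, with exponentially small Type-1 and Type-2 errors guaranteed under arbitrary drift, the minimum expected number is $VN+(U+o(1))N^{1/3}$. Both constants are explicit, and $U$ involves the first zero of the Airy function. A single design attains this minimum without knowing the response rates, provided $N$ exceeds the smallest static trial size by at least two. For equal error probabilities and a small design effect around response rate $1/2$, the share $V$ is about 7%. Without the two extra patients, the share can be forced up to nearly 50%.

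## 1 INTRODUCTION

Consider $N$ patients who arrive one at a time. Patient $t$ receives the new drug (ND, $a_t=1$) or the standard of care (SOC, $a_t=2$), and an outcome $X_t\in\{0,1\}$ is observed. A *trial* specifies the probability $\pi_t$ of SOC given the earlier arms and outcomes, together with a final, possibly randomized, recommendation. Let $s_t^k$ count the patients on arm $k$ up to time $t$.

An *environment* specifies success probabilities $(\mu_{1,t},\mu_{2,t})\in[0,1]^2$, which may depend on $t$ and on the earlier arms and outcomes. Fix the design effect $\Delta\in(0,1)$. A trial is *valid* if:

- it recommends ND with probability at most $\alpha$ whenever $\mu_{1,t}\le\mu_{2,t}$ throughout (a *null* environment), and
- it recommends SOC with probability at most $\beta$ whenever $\mu_{1,t}-\mu_{2,t}\ge\Delta$ throughout (an *alternative* environment).

A static trial, which uses a fair coin, gets this protection against drift at no cost. We therefore ask it of every competitor. Let $N^*=N^*(\alpha,\beta)$ be the smallest size of any valid trial. By Lemma 1, a static trial attains it.

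The BBECT design of (Abdulla and Ramprasath 2021) uses a bandit algorithm to reduce the SOC count $s_N^2$, with $N$ calculated in advance from $\Delta$ and $\beta$. For $\Delta=0.2$ and 90% power, its analysis calls for 668 patients, against 326 for a static trial at level 1%. In return, 90% of its simulated runs give SOC to at most 139 patients, against 163. This raises two questions. Is the additional enrolment necessary? And for given $N,\alpha,\beta$, how small can $s_N^2$ be?

We answer both for $N\to\infty$, with $\Delta$ and $A,B>0$ fixed and

$$\log\frac1\alpha=AN+O(\log N),\qquad \log\frac1\beta=BN+O(\log N),\qquad N\ge N^*(\alpha,\beta)+2. \tag{1}$$

For all constant response rates $p=(p_1,p_2)\in(0,1)^2$ with $p_1-p_2\ge\Delta$, we prove that

$$\inf_{\text{valid trials}}E_p(s_N^2)=VN+(U+o(1))N^{1/3}, \tag{2}$$

where $V,U>0$ are given in (6). One design, the Paced Adaptive Clinical Trial (PACT), attains (2) for all such $p$ simultaneously. This includes the case $N=N^*+2$.

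After a literature survey, Section 2 proves (2) and its counterpart for an ineffective ND. Section 3 evaluates $V$ and compares PACT with other trials.

### 1.1 Literature Survey

The problem of minimizing the number of inferior treatments at given error rates is treated in (Robbins and Siegmund 1974), for normal responses and without a cap on enrolment. Group sequential designs with adaptive allocation are constructed in (Jennison and Turnbull 2001). In (Korn and Freidlin 2011) it is argued that larger sample sizes and time trends leave adaptive randomization with little benefit.

The closest sharp result is in (Qin and Russo 2024), which gives the first-order frontier between regret and the *expected* length of a stationary experiment. That work notes the absence of a sharp theory when the length is fixed beforehand, as it is in (Bubeck et al. 2011). For fixed $N$, (Baas et al. 2024) maximize patient benefit numerically under prior-averaged constraints on level and power. To our knowledge, neither term of (2) was known.

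Several of our ingredients are established:

- The static error exponents are those of (Hoeffding 1965). Tests that stop early on typical data and hold a longer test in reserve appear in (Lalitha and Javidi 2020).
- Redesigning a trial within its conditional Type-1 error follows (Proschan and Hunsberger 1995) and (Müller and Schäfer 2001).
- Our likelihood ratio against the pooled rate is a randomized-allocation form of the e-variable in (Turner et al. 2024). E-processes with a deadline, for a single stream of data, are studied in (Baas et al. 2026) and (Clerico et al. 2026).
- The least concave majorant used below is the "taut string" of deadline scheduling (Zafer and Modiano 2009).
- Cube-root scaling and Airy functions near a curved barrier are known in probability (Ferrari and Spohn 2005; Maillard and Zeitouni 2016). We prove directly the control estimates needed here.

## 2 ANALYSIS OF ALLOCATION TO THE INFERIOR THERAPY

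The idea of the proof is as follows. If the data turn ambiguous, the patients who remain must be able to settle the question. Evidence against the null must therefore accumulate on a schedule, and it can only be obtained by giving some patients SOC. Following the schedule costs $VN$ such patients. Staying safely ahead of it costs $UN^{1/3}$ more.

Write $\phi_x$ for the Bernoulli$(x)$ mass function and $d(x,y)$ for the Bernoulli relative entropy. Put

$$q=\tfrac{1+\Delta}2,\qquad d_0(x)=d(x,\tfrac12),\qquad d_1(x)=d(x,q),\qquad D=d_0(q).$$

Positive constants $c,C$ may depend on $\Delta,A,B,p$, and $\tilde O$ hides powers of $\log N$. From Lemma 2 to the end of this section, (1) holds and $N$ is sufficiently large.

### 2.1 Static Trials and the Schedule

Set $Y_t=X_t$ on ND and $Y_t=1-X_t$ on SOC. Let $\alpha^*(r,\beta)$ be the least Type-1 error of a test of Bernoulli$(1/2)$ against Bernoulli$(q)$ with $r$ observations and Type-2 error at most $\beta$.

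**Lemma 1** A valid trial with $r$ patients exists if and only if $\alpha\ge\alpha^*(r,\beta)$, and it can be taken to be static. The condition is necessary even if validity is required only in the constant environments $(1/2,1/2)$ and $(q,1-q)$.

*Proof.* In these two environments, $Y_t$ has mean $1/2$ or $q$ respectively, given the past and $a_t$. Any trial is thus a randomized test based on $r$ independent Bernoulli variables. Conversely, under a fair coin $Y_t$ has conditional mean $(1+\mu_{1,t}-\mu_{2,t})/2$. The Neyman–Pearson test is monotone in $\sum Y_t$, so stochastic domination makes it valid. □

Define

$$\Psi(r,b)=\min\{r\,d_0(x):\ \tfrac12\le x\le q,\ r\,d_1(x)\le b\},\qquad G(\tau)=A-\Psi(1-\tau,B),$$

and put $\alpha'=\alpha/N^2$ and $\beta'=\beta/N^2$.

**Lemma 2** (a) If $\log\tilde\beta=\log\beta+O(\log N)$, then uniformly in $0\le t\le N$,

$$\log\alpha^*(N-t,\tilde\beta)=\log\alpha+NG(t/N)+O(\log N). \tag{3}$$

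(b) Some static trial with $N$ patients has errors at most $\alpha-2\alpha'$ and $\beta-2\beta'$.

*Proof.* Let $Z$ be the sum of $r$ observations, and let $P_0,P_1$ refer to means $1/2,q$.

(a) Put $r=N-t$ and $b=\log(1/\tilde\beta)$. Chernoff's bound for the test $Z\ge rx$ gives $\alpha^*\le e^{-\Psi(r,b)}$.

For the converse, let $x$ attain $\Psi(r,b-2\log N)$ and put $j=\lfloor rx\rfloor$. The standard binomial estimate gives $P_i(Z=j)\ge cN^{-1}e^{-rd_i(x)}$. Hence $P_1(Z=j)\ge2\tilde\beta$, and any test with Type-2 error at most $\tilde\beta$ rejects with probability at least $1/2$ given $Z=j$. So $\alpha^*\ge cN^{-1}e^{-\Psi(r,b-2\log N)}$.

The function $\Psi(r,\cdot)$ is convex and nonincreasing with values in $[0,ND]$. It is therefore $(2D/B)$-Lipschitz on $[BN/2,\infty)$. Homogeneity of $\Psi$ now gives (3).

(b) Take the Neyman–Pearson test with $r=N-2$ and errors $\bar\alpha\le\alpha$ and $\beta$. Choose $j$ so that it accepts at $Z=j$ and rejects at $Z=j+1$, each with probability at least $1/2$. Both errors tend to zero, so $r/2<j<rq-1$. Consequently $\bar\alpha\le NP_0(Z=j)$ and $\beta\le CNP_1(Z=j)$.

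Add two observations, and consider the events "$Z=j$, then $1,1$" and "$Z=j+1$, then $0,0$". The likelihood ratio on the first is $q/(1-q)$ times that on the second. Fix $1<\rho<q/(1-q)$ and put $u=cP_0(Z=j)$, with $c$ small. Switch $P_0$-mass $u$ of the first event to rejection, and $P_0$-mass $\rho u$ of the second to acceptance.

The two errors fall by at least $cP_0(Z=j)$ and $cP_1(Z=j)$ respectively. Each thus falls by a proportion at least $c/N\ge2/N^2$. Lemma 1 completes the proof. □

Taking $t=0$ in (3) shows that $G(0)\le0$. Equality holds when $N=N^*+2$, by (3) at $t=3$. Also $G=A$ on $[\tau_1,1]$, where $\tau_1=1-B/d_1(1/2)\in(0,1)$.

For $\tau\le\tau_1$, the minimizer $x\in[1/2,q)$ solves $(1-\tau)d_1(x)=B$ and decreases in $\tau$. Differentiation gives

$$G'(\tau)=d_0(x)+k(x)d_1(x),\qquad k=-d_0'/d_1'.$$

The right side has $x$-derivative $k'd_1>0$. It equals $0$ at $x=1/2$ and tends to $D$ as $x\to q$. So $G$ is smooth on $[0,\tau_1]$, with

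$$K:=-G''>0,\qquad G'(0)<D,\qquad G'(\tau_1)=0.$$

The *schedule* $\Gamma$ is the least concave function above $G$ with $\Gamma(0)=0$. It is linear up to the unique $\tau_0\in[0,\tau_1)$ with $G(\tau_0)=\tau_0G'(\tau_0)$, and equals $G$ afterwards. It does not depend on $p$.

### 2.2 The Price of Evidence

Fix $p\in(0,1)^2$ with $p_1-p_2\ge\Delta$. If a patient receives SOC with probability $\pi$, define the evidence supplied by the observed pair $(a,X)$ as

$$\xi(\pi,p)=\log\frac{\phi_{p_a}(X)}{\phi_\lambda(X)},\qquad \lambda=\lambda(\pi)=(1-\pi)p_1+\pi p_2.$$

For true rates $\mu_1\le\mu_2$, direct calculation gives

$$E_\mu e^{\xi(\pi,p)}=1+\frac{\pi(1-\pi)(p_1-p_2)(\mu_1-\mu_2)}{\lambda(1-\lambda)}\le1. \tag{4}$$

Let $I(\pi)$ and $v(\pi)$ be the mean and variance of $\xi(\pi,p)$ under $p$. Thus $I(\pi)=(1-\pi)d(p_1,\lambda)+\pi d(p_2,\lambda)$. Both are smooth on $[0,1]$, and $v>0$ on $(0,1)$. Moreover,

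$$I(0)=0,\qquad I''=-\frac{(p_1-p_2)^2}{\lambda(1-\lambda)}\le-c,\qquad I(1/2)\ge D,$$

where the last bound is data processing applied to $Y$. For $\hat p$ near $p$, with pooled rate $\hat\lambda$,

$$E_p\xi(\pi,\hat p)-I(\pi)=d(\lambda,\hat\lambda)-(1-\pi)d(p_1,\hat p_1)-\pi d(p_2,\hat p_2)=O(|\hat p-p|^2). \tag{5}$$

For $0\le g<D$, let $\Pi(g)\in[0,1/2)$ be the smaller root of $I(\pi)=g$. It is smooth in $(g,p)$, with $\Pi',\Pi''>0$. Put

$$h(\tau)=\Pi''(\Gamma'(\tau)),\qquad w(\tau)=v(\Pi(\Gamma'(\tau))).$$

Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. The constants in (2) are

$$V=\int_0^{\tau_1}\Pi(\Gamma'(\tau))\,d\tau,\qquad U=\frac{\omega}{2^{1/3}}\int_{\tau_0}^{\tau_1}h(\tau)\,[w(\tau)K(\tau)]^{2/3}\,d\tau. \tag{6}$$

For a target rate $g\in[0,\Gamma'(0)]$, define the remainder $R$ by

$$\pi=\Pi(g)+\Pi'(g)\,(I(\pi)-g)+R(\pi,g). \tag{7}$$

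**Lemma 3** Put $\theta=|\pi-\Pi(g)|$, $u=I(\pi)-g$ and $h=\Pi''(g)$. Then $R\ge c\theta^2$.

Suppose also that $W^{(j)}=\tilde O(N^{-j/3})$ for $j=1,2,3$ within bounded distance of $x$. Let

$$M=R+E_p[W(x+\xi-g)-W(x)],\qquad M_0=-\frac{W'(x)^2}{2h}+\frac{v(\Pi(g))W''(x)}2.$$

Then, uniformly in $\pi\in[0,1]$ and $g$,

$$M=M_0+\frac h2\Big(u+\frac{W'(x)}h\Big)^2+O(\theta^3)+\tilde O(\theta N^{-2/3}+N^{-1}), \tag{8}$$

$$M\ge M_0-O(N^{-3/4}). \tag{9}$$

*Proof.* Expanding $I$ about $\Pi(g)$ and using $\Pi''=-I''/(I')^3$ gives $R\ge c\theta^2$ and $R=hu^2/2+O(\theta^3)$. The bounded variable $\xi-g$ has mean $u=O(\theta)$ and second moment $v(\Pi(g))+O(\theta)$. Hence

$$M=R+uW'(x)+\tfrac12v(\Pi(g))W''(x)+\tilde O(\theta N^{-2/3}+N^{-1}).$$

Completing the square gives (8), which implies (9) when $\theta\le N^{-0.3}$. For larger $\theta$, the term $R\ge c\theta^2$ dominates both $|uW'|$ and $\tilde O(\theta N^{-2/3})$, so (9) holds again. □

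For a function $f$, write $\mathcal Af(z)=z-f(z)^2-f'(z)$. Given $h,w,K>0$, set

$$L=\Big(\frac{Nw^2}{2K}\Big)^{1/3},\qquad W(x)=-hwF(x/L),\qquad F'=f.$$

Substitution gives

$$-\frac{W'(x)^2}{2h}+\frac{wW''(x)}2+\frac{hKx}N=\frac{h\,(wK)^{2/3}}{2^{1/3}N^{2/3}}\;\mathcal Af(x/L). \tag{10}$$

Let $f_0(z)=\mathrm{Ai}'(z-\omega)/\mathrm{Ai}(z-\omega)$ for $z>0$. The Airy equation says that $\mathcal Af_0=\omega$. The standard expansions are $f_0(z)=1/z+O(z)$ at zero and $f_0(z)\sim-\sqrt z$ at infinity.

**Lemma 4** (a) For each $\varepsilon\in(0,1)$, some smooth compactly supported $f$ satisfies $\mathcal Af\ge\omega-2\varepsilon$ on $[-\varepsilon/2,\infty)$.

(b) For $\eta>0$, the function $f_\eta(z)=f_0(z)+\eta/z^2$ satisfies $f_\eta'<0$ and $\mathcal Af_\eta\le\omega+C\eta^{2/3}$ on $(0,\infty)$.

*Proof.* (a) Let $\chi$ decrease smoothly from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$. Set $f(z)=\chi(z/Z)f_0(z+\varepsilon)$ for $z\ge-\varepsilon/2$, and extend it smoothly to the left with compact support. For $z\le Z$ we have $\mathcal Af=\omega-\varepsilon$. For $z\ge Z>\omega$, the inequality $\chi^2\le\chi\le1$ gives $f^2+f'\le z+\varepsilon-\omega+O(Z^{-1/2})$. Take $Z$ large.

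(b) With $\psi(z)=\mathrm{Ai}(z-\omega)$, the function $\psi^2f_0'=(z-\omega)\psi^2-(\psi')^2$ has derivative $\psi^2>0$ and tends to zero. Hence $f_0'<0$. Also $f_0(z)-1/z\ge-Cz$, so

$$\mathcal Af_\eta=\omega-\frac{2\eta}{z^2}\Big(f_0-\frac1z\Big)-\frac{\eta^2}{z^4}\le\omega+\frac{C\eta}z-\frac{\eta^2}{z^4}\le\omega+C\eta^{2/3}.\qquad\square$$

### 2.3 A Lower Bound for Every Trial

**Theorem 1** For each $p\in(0,1)^2$ with $p_1-p_2\ge\Delta$, uniformly over valid trials,

$$E_p(s_N^2)\ge VN+(U-o(1))N^{1/3}.$$

*Proof.* Let $S_t=\sum_{j\le t}\xi_j$, where $\xi_j$ is $\xi(\pi_j,p)$ evaluated at $(a_j,X_j)$. This is the log-likelihood ratio of $p$ against the null environment $Q$ with $\mu_{1,j}=\mu_{2,j}=\lambda(\pi_j)$.

Given the history to time $t$, let $\alpha_t$ be the probability of recommending ND if all later rates are $(1/2,1/2)$. Let $\beta_t$ be the probability of recommending SOC if all later rates are $(q,1-q)$. Lemma 1 gives $\alpha_t\ge\alpha^*(N-t,\beta_t)$.

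The environment "$Q$, then $(1/2,1/2)$" is a null, and "$p$, then $(q,1-q)$" is an alternative. Therefore

$$E_p(\alpha_te^{-S_t})\le\alpha,\qquad E_p(\beta_t)\le\beta.$$

By Markov's inequality, with probability $1-O(N^{-2})$ we have $\alpha_t\le N^3\alpha e^{S_t}$ and $\beta_t\le N^3\beta$ for every $t$. On that event, (3) yields

$$S_t\ge NG(t/N)-C\log N\qquad(0\le t\le N). \tag{11}$$

Put $T=\lfloor N\tau_1\rfloor$ and $\gamma_t=N\Gamma(t/N)$, and define

$$g_t=\gamma_t-\gamma_{t-1},\quad x_t=S_t-\gamma_t,\quad \ell_t=\Pi'(g_t),\quad k_t=\ell_{t-1}-\ell_t\ge0,\quad R_t=R(\pi_t,g_t),$$

with $\ell_0=\ell_1$. The conditional mean of $x_t-x_{t-1}$ is $I(\pi_t)-g_t$. So (7) and summation by parts give

$$E_p\sum_{t\le T}\pi_t=\sum_{t\le T}\Pi(g_t)+\ell_TE_p(x_T)+\sum_{t\le T}E_p(R_t+k_tx_{t-1}). \tag{12}$$

The first sum on the right is $VN+O(1)$.

Fix a small $\varepsilon>0$ and let $J=\{t:N\tau_0+2\le t\le N(\tau_1-\varepsilon)\}$. We have $R_t\ge0$, $|x_t|=O(N)$, $\sum k_t=O(1)$, and $k_t=0$ for $t\le N\tau_0$. By (11), the terminal term and the terms outside $J$ together contribute at least $-C\log N$.

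For $t\in J$ we have $k_t=hK/N+O(N^{-2})$, with functions of $\tau$ evaluated at $t/N$. Define $W_t$ as in (10), using $f$ from Lemma 4(a). On $J$, the variance $w$ is bounded away from zero. Hence $W_t$ is bounded, satisfies the hypothesis of Lemma 3, and differs from $W_{t-1}$ by $O(1/N)$ uniformly in $x$. From (9) and (10),

$$E_p[R_t+k_tx_{t-1}+W_t(x_t)-W_{t-1}(x_{t-1})]\ge\frac{h(wK)^{2/3}}{2^{1/3}N^{2/3}}\,E_p\,\mathcal Af(x_{t-1}/L)-O(N^{-3/4}).$$

On the event (11), $x_{t-1}/L\ge-\varepsilon/2$, so $\mathcal Af\ge\omega-2\varepsilon$. Off that event, $|\mathcal Af|=O(N^{2/3})$, which is negligible in expectation. Sum over $J$, where the $W$ terms telescope to $O(1)$. Let $N\to\infty$ and then $\varepsilon\to0$. □

### 2.4 PACT Attains the Bound

Put $n=N^{1/3}$, $\eta=(\log N)^{-2}$ and $m=\lceil\eta n\rceil$. Let $\tilde\Gamma\ge\Gamma$ equal $\Gamma$ up to $\tau_2=\tau_1-N^{-1/4}$, and follow its tangent afterwards. From now on $\gamma_t=N\tilde\Gamma(t/N)$, and $T<N\tau_1$ is the first time with $\gamma_T\ge AN$. Define $g_t,x_t,\ell_t,k_t,R_t$ from this schedule as before. Then

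$$g_t\ge cN^{-1/4},\qquad \sum_{t\le T}\Pi(g_t)=VN+O(N^{1/4}). \tag{13}$$

For the second claim, note that after $\tau_2$ both schedules rise by the same amount, of order $N^{1/2}$, up to $O(1)$. They do so at rates $O(N^{-1/4})$, and $\Pi(g)=\Pi'(0)g+O(g^2)$.

Let $\hat p_t$ be the projection of the empirical means onto $\{\mu\in[1/N,1-1/N]^2:\mu_1-\mu_2\ge\Delta\}$, with an unsampled arm given mean $1/2$. Let $\hat\Pi_t$ be $\Pi$ computed at $\hat p_t$. Let $\hat w(\tau)$ be $\eta$ plus $w(\tau)$ computed at $\hat p_m$. Set

$$\hat K(\tau)=K(\tau)\max\Big\{\eta,\ \min\Big(1,1+\frac{\tau-\tau_0}\eta\Big)\Big\},\qquad \hat L=\Big(\frac{N\hat w^2}{2\hat K}\Big)^{1/3}.$$

PACT maintains a total evidence $S_t$. While it allocates adaptively, it preserves the *reserve condition*

$$\alpha'e^{S_t}\ge\alpha^*(N-t,\beta'). \tag{14}$$

1. **Pilot.** Treat $m$ patients by a fair coin, and set $S_m=\sum_{t\le m}\log[\phi_q(Y_t)/\phi_{1/2}(Y_t)]$. Go to Step 2 if $S_m\ge mD-m^{2/3}$ and (14) holds. Otherwise complete the static trial of Lemma 2(b), including the pilot data.

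2. **Pacing.** For $t=m+1,\dots,T$, evaluate $\hat w,\hat L$ at $t/N$ and set
$$u_t=\frac{\hat w}{\hat L}\,f_\eta\Big(\frac{x_{t-1}}{\hat L}\Big),\qquad \pi_t=\hat\Pi_{t-1}(g_t+u_t),\qquad S_t=S_{t-1}+\xi(\pi_t,\hat p_{t-1}).$$
As soon as $\alpha'e^{S_t}\ge1$, declare *success*: recommend ND and give it to all remaining patients.

3. **Fallback.** Leave Step 2 before treating patient $t$ if $t>T$, or $x_{t-1}\le0$, or $g_t+u_t\notin(0,D)$, or some value of $(a_t,X_t)$ would violate (14). Run the optimal static trial with Type-2 error $\beta'$ on the remaining patients alone.

**Theorem 2** PACT is valid. For every $p\in(0,1)^2$ with $p_1-p_2\ge\Delta$, it satisfies

$$E_p(s_N^2)=VN+(U+o(1))N^{1/3}.$$

*Proof.* *Validity.* If Step 2 is entered, let $\nu$ be the number of patients treated before success or fallback. By (14), the conditional errors at time $\nu$ are at most $\alpha'e^{S_\nu}$ and $\beta'$. In every null environment $Ee^{S_m}\le1$, and (4) makes $e^{S_t}$ a supermartingale during Step 2. These paths therefore contribute at most $\alpha'$ and $\beta'$ to the errors. All other paths contribute at most $\alpha-2\alpha'$ and $\beta-2\beta'$.

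*Fallback is rare.* Put $\delta_t=|\hat p_t-p|$. Call a time $t\ge m$ *regular* if

$$\delta_t\le C\sqrt{(\log N)/t},\qquad \eta^5n\le x_t\le\eta^{-5}n.$$

By the Azuma–Hoeffding inequality, the following hold on an event $\mathcal E$ of probability $1-O(N^{-2})$:

- For each arm and each $j$, the mean of its first $j$ outcomes is within $C\sqrt{(\log N)/j}$ of its true rate.
- For each $t$, $|s_t^2-\sum_{j\le t}\pi_j|\le C\sqrt{t\log N}$.
- Over each interval $(s,t]$, the conditionally centred increments of $S$ sum to at most $C\sqrt{(t-s)\log N}$ in absolute value. Here an increment in Step 2 is counted only if $\hat p$ lies in a fixed small neighbourhood of $p$, so that it is bounded.

Work on $\mathcal E$. Pilot increments have mean at least $D>\Gamma'(0)$, so $cm\le x_m\le Cm$. By (3), Step 2 is entered. Time $m$ is regular, which implies

$$w+\eta/2\le\hat w\le C,\qquad \eta n\le\hat L\le n/\eta.$$

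Suppose that times $m,\dots,t-1$ are regular, with $t\le T$ and no success yet. Then $|u_t|=\tilde O(1/n)=o(g_t)$, and every possible $x_t$ exceeds $\eta^5n-C\gg\log N$. By (3), there is no fallback at $t$.

All the $\pi_j$ so far are at most $1/2$, and they are at least $c$ for $j\le N\tau_1/2$. Both arms thus have at least $ct$ patients, which gives the bound on $\delta_t$. Further, $I(\pi_j)=g_j+u_j+O(\delta_{j-1})$. Together with (5), this gives

$$\Big|x_t-x_s-\sum_{s<j\le t}u_j\Big|\le C\sqrt{(t-s)\log N}\le\sqrt{(t-s)/\eta}\qquad(m\le s\le t). \tag{15}$$

The expansions of $f_0$, with $\hat w\ge\eta$, show that

$$u_j\ge\frac{\eta^{-7}}{4n}\ \text{ if }x_{j-1}\le2\eta^5n,\qquad u_j\le-\frac{\eta^2}n\ \text{ if }x_{j-1}\ge\eta^{-4}n.$$

Apply (15) from the start of any current excursion beyond one of these two levels, and use $\max_k(\sqrt{k/\eta}-ku)=1/(4\eta u)$. This yields

$$2\eta^5n-C-\eta^6n\le x_t\le\eta^{-4}n+C+\eta^{-3}n/4.$$

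So $t$ is regular. Regularity at $T$ forces success, since $\gamma_T\ge AN$. Thus on $\mathcal E$, Step 2 ends in success and all its times are regular.

*Cost.* Let $\nu'$ be the smaller of $\nu$ and the first irregular time, with $\nu'=m$ if Step 2 is not entered. The pilot costs $o(n)$, and the complement of $\mathcal E$ costs $o(1)$. We have $x_m=o(n)$ and $\sum_{m<t\le\nu'}\delta_{t-1}^2=\tilde O(1)$. Using (5) and summing by parts as in (12),

$$E_p(s_N^2)\le E_p\Big[\sum_{m<t\le\nu'}\Pi(g_t)+\ell_{\nu'}x_{\nu'}\Big]+E_p\sum_{m<t\le\nu'}(R_t+k_tx_{t-1})+o(n). \tag{16}$$

On $\mathcal E$ we have $\nu'=\nu$ and $S_\nu=AN+O(\log N)$. So $\gamma_T-\gamma_\nu=x_\nu+O(\log N)=\tilde O(n)$. This is $o(N^{1/2})$, so $\nu>N\tau_2$ and $\ell_\nu=\Pi'(0)+O(N^{-1/4})$. By convexity of $\Pi$,

$$\ell_\nu x_\nu\le\Pi'(0)(\gamma_T-\gamma_\nu)+o(n)\le\sum_{\nu<t\le T}\Pi(g_t)+o(n).$$

By (13), the first expectation in (16) is at most $VN+o(n)$.

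For the second expectation, define $W_t$ as in (10) from $h,\hat w,\hat K$ at $t/N$ and from $f_\eta$. On $[\eta^5n/2,\,2\eta^{-5}n]$ we have

$$W_t^{(j)}=\tilde O(N^{-j/3})\ \ (0\le j\le3),\qquad W_t-W_{t-1}=\tilde O(1/N),\qquad W_t''\ge0.$$

For $m<t\le\nu'$, apply (8) with the following facts:

- $W_t'(x_{t-1})=-hu_t$, while $I(\pi_t)-g_t=u_t+O(\delta_{t-1})$.
- $\theta=O(|u_t|+\delta_{t-1})$ and $\delta_{t-1}=\tilde O(N^{-1/6})$.
- Using $\hat p_{t-1}$ in $\xi$ changes its mean by $O(\delta_{t-1}^2)$ and its second moment by $O(\delta_{t-1})$.
- $g_t=\Gamma'(t/N)+O(N^{-1/4})$, so $\Pi''(g_t)=h+O(N^{-1/4})$ and $v(\Pi(g_t))\le\hat w$.
- $k_t\le h\hat K/N+\tilde O(N^{-2})$, because $-\tilde\Gamma''\le\hat K$ almost everywhere.

With (10) and Lemma 4(b), these give

$$E_p[R_t+k_tx_{t-1}+W_t(x_t)-W_{t-1}(x_{t-1})\mid\text{past}]\le\frac{h(\hat w\hat K)^{2/3}}{2^{1/3}N^{2/3}}(\omega+C\eta^{2/3})+O(\delta_{t-1}^2+N^{-3/4}).$$

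Sum up to $\nu'$. The $W$ terms telescope to $\tilde O(1)$. When time $m$ is regular, $\hat w\to w$ uniformly. Also $\hat K\to K\mathbf 1_{\{\tau\ge\tau_0\}}$ boundedly. So the second expectation in (16) is at most $(U+o(1))n$. Theorem 1 supplies the reverse inequality. □

### 2.5 When the New Drug Does Not Work

If $p_1\le p_2$, the count to minimize is $s_N^1$. Make the following exchanges in the construction above:

- Exchange $(\alpha,A,d_0,1/2)$ with $(\beta,B,d_1,q)$, so that $D$ becomes $d_1(1/2)$ and the pilot evidence changes sign.
- Let $\pi$ be the probability of ND, and let success mean recommending and administering SOC.
- Use $\xi=\log[\phi_{p_a}(X)/\phi_{\lambda_a}(X)]$, where $(\lambda_1,\lambda_2)=(y+\Delta,y)$ and $y$ minimizes $H(\pi,y)=\pi d(p_1,y+\Delta)+(1-\pi)d(p_2,y)$.
- Project the empirical means onto $\{\Delta+1/N\le\mu_1\le\mu_2\le1-\Delta-1/N\}$.

Let $\bar V,\bar U$ be the resulting constants (6). *Two-sided PACT* enters the original or the exchanged Step 2 according to which pilot condition holds. The two conditions are mutually exclusive.

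**Theorem 3** Let $\Delta<1/2$. Two-sided PACT is valid and attains (2). For every $p$ with $\Delta<p_1\le p_2<1-\Delta$, it also attains

$$\inf_{\text{valid trials}}E_p(s_N^1)=\bar VN+(\bar U+o(1))N^{1/3}.$$

*Proof.* Section 2.1 is symmetric in the two hypotheses. It suffices to check the properties of $\xi$ listed at the start of Section 2.2.

The minimizer lies in $[p_1-\Delta,p_2]\subset(0,1-\Delta)$ and $H_{yy}>0$. So $\xi$ is bounded and smooth in $(\pi,p)$, and $v>0$ on $(0,1)$. It is a log-likelihood ratio against an alternative environment, as Theorem 1 now requires. Its mean $I=\min_yH$ satisfies $I(0)=0$ and, by data processing, $I(1/2)\ge d_1(1/2)$. Also $I''=-H_{\pi y}^2/H_{yy}\le-c$, because

$$H_{\pi y}=\frac{\lambda_1-p_1}{\lambda_1(1-\lambda_1)}+\frac{p_2-\lambda_2}{\lambda_2(1-\lambda_2)}$$

has nonnegative numerators whose sum is at least $\Delta$.

The condition $H_y=0$ gives the quadratic error bound in (5). For $\mu_1-\mu_2\ge\Delta$, it also gives the analogue of (4):

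$$E_\mu e^\xi=1-\frac{\pi(\lambda_1-p_1)}{\lambda_1(1-\lambda_1)}(\mu_1-\mu_2-\Delta)\le1.$$

The proofs of Theorems 1 and 2 therefore apply. The two branches together use errors at most $2\alpha'$ and $2\beta'$, which Lemma 2(b) allows. □

## 3 PACT COMPARED TO STATIC AND SEQUENTIAL CLINICAL TRIALS

The null environment in Theorem 1 reacts to the trial's history. The leading term does not depend on this feature, and it also governs the percentiles used to assess BBECT.

**Proposition 1** Assume (1) and take $p$ as in Theorem 1. Suppose a trial is valid merely for environments that are deterministic functions of $t$. Then $P_p(s_N^2\ge(V-\varepsilon)N)\to1$ for every $\varepsilon>0$. Under PACT, $s_N^2/N\to V$ in probability.

*Proof.* Divide the patients into $k$ consecutive blocks of equal size, up to rounding. There are at most $(N+1)^k$ lists $(\bar\pi_1,\dots,\bar\pi_k)$ of SOC proportions. Each defines a deterministic null environment, with both rates $\lambda(\bar\pi_i)$ in block $i$. The proof of (11), with $N^{k+3}$ in place of $N^3$, applies to all these environments at once.

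For the list that actually occurs, the log-likelihood ratio after block $j$ is $(N/k)\sum_{i\le j}I(\bar\pi_i)+o(N)$ in probability. With probability tending to one, the step function $\bar\pi$ therefore satisfies $\int_0^\tau I(\bar\pi)\ge G(\tau)-C/k$ for all $\tau$. Using $R\ge0$ in (7) and integrating by parts as in (12) gives $\int_0^1\bar\pi\ge V-C/k$. Take $k$ large.

The last claim follows from the first, since $E_p(s_N^2)/N\to V$ under PACT. □

The two extra patients cannot be replaced by none.

**Proposition 2** Fix $x\in(1/2,q)$. Let $\alpha,\beta$ be the exact worst-case errors of the static trial that recommends ND when $\sum_{t\le N}Y_t\ge\lceil Nx\rceil$. Then $N=N^*$. For $p$ as in Theorem 1, every valid trial of this size has

$$E_p(s_N^2)\ge\Big(\frac{x}{1+p_1-p_2}-o(1)\Big)N.$$

*Proof.* By the uniqueness part of the Neyman–Pearson lemma, every valid trial uses this same decision rule on all reachable histories. The rule depends on $Y_N$, so no shorter trial is valid.

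Suppose that $\pi_t\ne1/2$ at a reachable history where the decision is still open. Change the environment $(1/2,1/2)$ only at that history, to $(1,1)$ if $\pi_t<1/2$ and to $(0,0)$ otherwise. This is a null environment in which $Y_t=1$ has conditional probability above $1/2$ at that history. The Type-1 error then exceeds $\alpha$.

So a fair coin must be used until the decision is fixed. Under $p$, this takes $2Nx/(1+p_1-p_2)+o(N)$ patients in probability. □

To illustrate the size of $V$, take $N=N^*+2$ and $p=(q,1-q)$. Let $\Delta\to0$ with $\kappa=\sqrt B/(\sqrt A+\sqrt B)$ fixed. Quadratic expansion of $d$ gives

$$A/D\to(1-\kappa)^2,\qquad \Psi(r,B)/D\to(\sqrt r-\kappa)_+^2,\qquad I(\pi)/D\to4\pi(1-\pi).$$

The derivatives in $r$ converge by convexity. The scheduled probability of SOC therefore tends to $\frac12\big(1-\sqrt\kappa\,(1-\tau)^{-1/4}\big)$ for $\tau\le1-\kappa^2$, and to zero afterwards. Integration yields

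$$V\to\frac12-\frac23\sqrt\kappa+\frac{\kappa^2}6.$$

When $\alpha=\beta$, the probability of SOC starts at 14.6% and reaches zero three quarters of the way through the trial.

Table 1 includes two further benchmarks. A valid trial that uses only $\pi_t\in\{0,1/2\}$, such as an equal-allocation trial with early stopping, has share at least $A/(2I(1/2))-o(1)$. This follows from (11) at $t=N$.

Next, suppose that validity is required only for constant rates. Put $\bar\pi=E_p(s_N^2)/N$. Data processing against the constant null $\lambda(\bar\pi)$ gives $NI(\bar\pi)\ge d(1-\beta,\alpha)$, so $\bar\pi\ge\Pi(A)-o(1)$.

Table 1: Limiting share of patients on SOC for $N=N^*+2$ and $p=(q,1-q)$, as $N\to\infty$ and then $\Delta\to0$.

| $\kappa$ | Static trial | Fair coin with early stopping (lower bound) | PACT (optimal) | Any trial that assumes no drift (lower bound) |
|---|---|---|---|---|
| 0.3 | 50% | 24.5% | 14.99% | 14.29% |
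| 0.4 | 50% | 18.0% | 10.50% | 10.00% |
| 0.5 | 50% | 12.5% | 7.03% | 6.70% |

In each row, PACT improves substantially on early stopping. Giving up all protection against drift could save less than one further percentage point. In the same limit, the bound of Proposition 2 is 50%.

## 4 FUTURE DIRECTIONS

Our results are asymptotic in the error probabilities, and the tuning constants of PACT were chosen for the proof. Table 1 should not be read as a prediction at $\alpha=0.05$. The validity argument does hold at any $N$ where the conclusion of Lemma 2(b) holds, and for any allocation rule that respects (14). The rule can therefore be tuned by simulation without weakening the error guarantees.

Two theoretical questions remain open. The first is whether deterministic trends alone force the constant $U$. The second is the exact optimal share when only constant rates are guarded against, which we have shown to lie between $\Pi(A)$ and $V$.
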